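# Reversals, Copies, and Ockham's Razor in Quantum Inquiry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological theory of inductive inquiry assumes that information accumulates. We drop that assumption by admitting quantum evidence. Reversals of opinion then bear on the chance of reaching the truth at all. Our main result concerns the question of how many of $d$ nested, verifiable propositions are true, which a classical method answers with at most $d$ reversals. For a quantum system, $d$ copies always suffice. We exhibit a system for which the best worst-case chance of converging to the truth from $k\le d$ copies is exactly $\frac12+\frac{k}{2d}$. We also characterize the projection-valued questions that one copy settles with certainty, when no state is excluded in advance. Finally, for a branching simplicity order whose theories have anticommuting parameters, we show that Ockham's razor, read as a constraint on experiments, is necessary for undominated reliability.

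## Chapter 1. Introduction

Three matters occupy us here: the *accumulation* of information, the *directness* of convergence to the truth, and the *chance* of converging at all. We show that when information does not accumulate, the other two can be tied together by exact laws.

### 1.1 Directness and the Chance of Truth

Formal learning theory ranks convergent methods by how often they change their minds (Putnam, 1965; Luo and Schulte, 2006), and Kelly (2004, 2007) uses that ranking to justify Ockham's razor. Genin (2015) gives the argument a general topological form, in which one version of the razor is necessary for avoiding cycles of opinion and another for minimizing reversals (see also Genin and Kelly, 2019). The program has been extended to randomized methods (Kelly and Mayo-Wilson, 2010) and to statistical data (Genin and Kelly, 2017; Genin, 2018).

Fitzpatrick (2013) objects that economy of reversals is a pragmatic virtue rather than an epistemic one. Genin replies that directness is part of what truth-conduciveness means. In the settings just mentioned, no stronger reply is available. A method that has vacillated still possesses all of its evidence, so its prospects of finding the truth are undiminished.

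### 1.2 The Accumulation Postulate

That last observation rests on Genin's postulate O2: if two propositions are each available as information, so is their conjunction. He remarks that the postulate is a substantive one, and that quantum theory violates it (2015, §2.2). We take up the case he sets aside and obtain three results.

1. *Each reversal can cost a copy of the evidence* (Propositions 4 and 5). To count how many of $d$ nested, verifiable propositions are true, $d$ copies of a system always suffice. For a particular system, the best worst-case chance of convergence from $k\le d$ copies is exactly $\frac12+\frac{k}{2d}$. Arbitrary joint measurements and quantum memory are allowed.

2. *Where certain success is possible, the postulate can be recovered* (Propositions 2 and 3). Suppose that no state is excluded in advance. Then a projection-valued question is solvable from one copy iff it reduces to a solvable classical problem on the primitive ideal space of the operations that commute with it.

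3. *Ockham's razor can be necessary for reliability* (Propositions 6 and 7). Suppose that classical evidence bears on theories with a branching simplicity order, and that their parameters are anticommuting observables of a single specimen. Then a method that investigates a live theory before it is simplest is dominated in its worst-case chances of converging to the truth.

### 1.3 Measurement and Learning

The verifiable propositions below are the open projections of Akemann (1969), adapted to a sequence of stages. Ballesteros et al. (2016) study the facts that a given sequence of measurements reveals in the limit. We ask instead which questions some sequence can answer.

It is well known that a measurement chosen before the question is announced can be inferior to one chosen afterward (Ballester et al., 2008). With several copies the loss is usually small. Shadow tomography answers many queries from a number of copies polylogarithmic in the number of queries and the dimension (Aaronson, 2018; Aaronson and Rothblum, 2019; Chen et al., 2026). One might therefore expect $d$ reversals to cost far fewer than $d$ copies. Proposition 5 shows that, when the dimension and the number of queries are unbounded, there need be no saving at all.

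The proof borrows the use of Ramsey's theorem on threshold queries from lower bounds in differential privacy (Alon et al., 2019; Cohen et al., 2024). Those arguments show that some sample must be exposed. We need to count the exposed samples exactly, and to show that exposure makes a quantum copy useless in all later rounds.

Chapter 5 builds on the exact region of joint measurability for noisy binary observables, due to Passer et al. (2018) and Bluhm and Nechita (2018). Their observables are all given in advance. We give a sequential construction, since ours are revealed as inquiry proceeds.

### 1.4 The Plan of the Work

Chapter 2 sets out the model. Chapter 3 characterizes solvability from one copy. Chapter 4 proves the main result. Chapter 5 derives the razor, and Chapter 6 returns to Fitzpatrick's objection. The proofs in Chapters 3, 4 and 5 are independent of one another.

## Chapter 2. Inquiry without Accumulation

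### 2.1 Classical Problems

Following Genin (2015), a **classical problem** is a triple $(W,\mathcal O,\mathcal Q)$. Here $\mathcal O$ is a countable topological basis of information states on $W$, closed under finite intersection, and $\mathcal Q$ is a countable partition of $W$ into answers. We assume $W\in\mathcal O$. A classical method $\lambda$ assigns a conjecture to each information state. It solves the problem iff each $w$ lies in some $E\in\mathcal O$ such that $\lambda$ conjectures the answer true in $w$ at every information state $F$ with $w\in F\subseteq E$.

A classical problem is solvable iff $\mathcal Q$ is refined by a countable partition into locally closed sets (Genin, 2015, Proposition 16; Baltag et al., 2016). Following Genin's Proposition 28, we call a sequence of answers $T_1,\dots,T_\ell$, with consecutive terms distinct, **forcible** iff
$$T_1\cap\overline{T_2\cap\overline{\cdots\cap\overline{T_\ell}}}\neq\varnothing .$$

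### 2.2 Worlds and Propositions

**Definition 1.** A **system** is a separable unital C\*-algebra $\mathcal A$, with unital C\*-subalgebras $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ whose union is dense. A **world** is a state $\omega$ of $\mathcal A$. A **proposition** is a projection $p$ in the enveloping von Neumann algebra $\mathcal A^{**}$. It is **true** in $\omega$ iff $\omega(p)=1$, and **false** iff $\omega(p)=0$. A **question** is a countable family of orthogonal propositions, its **answers**, with sum $1$.

Think of $\mathcal A_n$ as the part of the system that has reached the laboratory by stage $n$. Streams of bits and streams of qubits are both examples.

### 2.3 Methods

**Definition 2.** A **method** consists of a finitely branching tree of **records**, without leaves, together with the following data for each record $\sigma$ of length $n$:

1. a positive operator $M_\sigma\in\mathcal A_n$, equal to the sum of the operators at the immediate successors of $\sigma$, where $M_\varnothing=1$;
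2. a **conjecture**, which is a nonempty set of answers.

The chance of $\sigma$ in $\omega$ is $\omega(M_\sigma)$. A **$k$-copy method** is a method for the algebras $\mathcal A_n^{\otimes k}$, run in the state $\omega^{\otimes k}$.

Every adaptive procedure yields such a family, whatever randomization or quantum memory it uses. In particular, an **experiment** is a finite family of operators $L_y$ with $\sum_yL_y^*L_y=1$. Successive experiments yield $M_\sigma=K_\sigma^*K_\sigma$, where $K_\varnothing=1$ and $K_{\sigma y}=L_yK_\sigma$.

**Definition 3.** A conjecture is **correct** iff it consists of the true answer alone. The **reliability** of a method is the infimum, over worlds in which some answer is true, of the chance that its conjectures are eventually always correct. A method **solves** the question iff its reliability is $1$.

### 2.4 Verifiable Propositions

**Definition 4.** Proposition $p$ is **verifiable** iff some one-copy method almost surely announces $p$ at some stage when $p$ is true, and almost surely never does so when $p$ is false.

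**Proposition 1.** *Proposition $p$ is verifiable iff it is the supremum of an increasing sequence of positive elements of $\bigcup_n\mathcal A_n$. In every world $\omega$, a verifier for $p$ eventually announces it with chance $\omega(p)$.*

*Proof.* Given a verifier, let $a_n$ be the sum of $M_\sigma$ over the records of length $n$ that contain an announcement. Then $a_n$ increases to some $e\le1$ with $pep=p$ and $(1-p)e(1-p)=0$. So $e=p$. Conversely, suppose $a_n\uparrow p$. By prefixing zeros and repeating terms we may assume $a_n\in\mathcal A_n$. At stage $n$ use the operators $a_1,\ a_2-a_1,\ \dots,\ a_n-a_{n-1},\ 1-a_n$, and announce $p$ on all but the last. □

## Chapter 3. Quantum Problems and their Solutions

### 3.1 The Information that Accumulates

Fix a question $(p_i)$. Let $\mathcal B_n$ consist of the elements of $\mathcal A_n$ that commute with every answer, and let $\mathcal B$ be the closure of $\bigcup_n\mathcal B_n$. We identify $\mathcal B^{**}$ with the weak closure of $\mathcal B$ in $\mathcal A^{**}$. Every state of $\mathcal B$ extends to a world.

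Let $W$ be the space of primitive ideals of $\mathcal B$. It is second countable, and its open sets correspond to the closed two-sided ideals $J$, by $U_J=\{x:J\not\subseteq x\}$. Let $e_J$ be the central projection of $\mathcal B^{**}$ to which the approximate units of $J$ converge. For a locally closed set $S=U_{J'}\setminus U_J$, with $J\subseteq J'$, put $e_S=e_{J'}-e_J$.

We use the following standard facts. For F1 to F3, see Dixmier (1977, Chapter 3) and Pedersen (1979, Chapters 3 and 4). For F4, see Bratteli (1972, Lemma 3.1).

**F1.** The map sending a pure state $\varphi$ of $\mathcal B$ to the kernel $x(\varphi)$ of its irreducible representation is a continuous, open surjection onto $W$. If $x(\varphi)\in U_J$, then $J$ acts nondegenerately in that representation and $\varphi(e_J)=1$. Otherwise $\varphi(e_J)=0$.

**F2.** Every state $\omega$ of $\mathcal B$ is the barycenter of a probability measure $\mu$ on the pure states. By F1 and monotone convergence, $\omega(e_S)=\mu\{\varphi:x(\varphi)\in S\}$. In particular, $e_S$ depends only on $S$.

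**F3.** Convex combinations of vector states of a faithful representation of a unital C\*-algebra are weak\* dense in its state space.

**F4.** For every closed ideal $J$, the set $\bigcup_n(J\cap\mathcal B_n)$ is dense in $J$.

### 3.2 Success in the Limit

**Proposition 2 (Characterization of Solvability).** *The following are equivalent.*

1. *Some one-copy method solves the question.*
2. *For some one-copy method, the chance of a correct conjecture tends to $1$ in every world in which some answer is true.*
3. *$W$ has a countable partition into locally closed sets $S$, each with $e_S\le p_i$ for some $i$.*

*Proof.* Clearly (1) implies (2).

To see that (2) implies (3), work in the universal representation of $\mathcal A$ on $\mathcal H$. Let $C^i_n$ be the sum of $M_\sigma$ over the records of length $n$ with conjecture $\{p_i\}$. For a unit vector $\xi\in p_j\mathcal H$, the number $\langle C_n^i\xi,\xi\rangle$ tends to $1$ if $j=i$ and to $0$ otherwise. Since $0\le C_n^i\le1$, it follows that $C^i_n\to p_i$ strongly.

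Fix a record $\sigma$. Sorting its extensions of length $n$ by their conjectures gives $M_\sigma=F_n+F_n'$, with $0\le F_n\le C_n^i$ and $0\le F'_n\le1-C_n^i$. If $\xi\in p_i\mathcal H$ and $\zeta\perp p_i\mathcal H$, then $F_n\zeta\to0$ and $F'_n\xi\to0$. Hence $\langle M_\sigma\xi,\zeta\rangle=0$. So every $M_\sigma$ lies in $\mathcal B$. Therefore $p_i$ is a central projection of $\mathcal B^{**}$, and $f_i(\omega)=\omega(p_i)$ is a pointwise limit of continuous functions on the states of $\mathcal B$.

Let $J$ be a proper closed ideal. The states vanishing on $J$ form a nonempty compact metrizable space $K$. By Baire's theorem, the functions $f_i|_K$ have a common point of continuity $\omega_0$. Choose $i$ with $f_i(\omega_0)>0$, and put
$$q=(1-e_J)(1-p_i),\qquad J'=\{b\in\mathcal B:bq=0\}.$$
Then $J'$ is a closed ideal containing $J$. If $J'=J$, then $\mathcal B/J$ acts faithfully on $q\mathcal H$. By F3, $f_i$ then vanishes on a dense subset of $K$, contrary to the choice of $\omega_0$. So $J'\supsetneq J$. Moreover $e_{J'}q=0$, which says that $e_{J'}-e_J\le p_i$.

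Iterate from $J=0$, taking closures of unions at limit stages. Since $W$ is second countable, the corresponding open sets exhaust $W$ at a countable ordinal. Their successive differences form the required partition.

To see that (3) implies (1), let $T_i$ be the union of the cells with $e_S\le p_i$. Choose a countable basis $\mathcal O$ as in §2.1. The classical problem whose answers are the nonempty $T_i$ has a solution $\lambda$. We construct experiments that supply $\lambda$ with information.

List $\mathcal O$ as $U_{J_1},U_{J_2},\dots$, with each member repeated infinitely often, and fix a dense sequence in each of these ideals. At step $t$, choose $a_t\in J_t\cap\bigcup_n\mathcal B_n$ with $0\le a_t\le 1$ such that
$$\sum_\sigma\big\|(1-a_t)^{1/2}K_\sigma b\big\|^2<1/t$$
for the first $t$ terms $b$ of the dense sequence in $J_t$. The sum is over the finitely many records of the earlier steps. The choice is possible by F4, because each $K_\sigma b$ lies in $J_t$. Wait until $a_t$ is available and perform the experiment $\big(a_t^{1/2},(1-a_t)^{1/2}\big)$. On the first outcome, announce $U_{J_t}$. At every stage, apply $\lambda$ to the intersection of the sets announced so far.

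Let $\varphi$ be pure, with cyclic vector $\xi$, and let $U_J\in\mathcal O$. A record that announces $U_J$ has its operator in $J$. So if $x(\varphi)\notin U_J$, such records have chance zero. If $x(\varphi)\in U_J$, then for each $\varepsilon>0$ some $b$ in the dense sequence for $J$ has $\|\xi-b\xi\|<\varepsilon$. The column of operators $\big((1-a_t)^{1/2}K_\sigma\big)_\sigma$ is a contraction. Hence, for large $t$ with $J_t=J$, the chance of the second outcome is at most $(\varepsilon+t^{-1/2})^2$.

Almost surely, then, the announced sets are exactly the information states containing $x(\varphi)$. So the method converges to the $p_i$ for which $x(\varphi)\in T_i$.

Finally, suppose $\omega(p_i)=1$. The measure $\mu$ of F2 is concentrated on pure states with $x(\varphi)\in T_i$. The distribution of records in $\omega$ is the $\mu$-average of their distributions in those states. So the method almost surely converges to $p_i$. □

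Call the classical problem constructed in the proof the **reduct** of the question. Its information states satisfy O2, although no such postulate was made about the system. It also has the same unavoidable reversals as the original question.

**Proposition 3.** *Suppose that the question is solvable from one copy.*

1. *Every solution $\lambda$ of the reduct yields a one-copy solution whose conjectures, along any record of positive chance, are those of $\lambda$ along a decreasing sequence of nonempty information states.*
2. *If a sequence of answers is forcible in the reduct, then for each $\varepsilon>0$ every one-copy solution conjectures those answers in order, with chance greater than $1-\varepsilon$, in some world in which the last is true.*

*Proof.* For (1), use the method just constructed. The operator of a record lies in the intersection of the announced ideals. If the operator is nonzero, the announced sets therefore have nonempty intersection.

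For (2), let $T_{i_1},\dots,T_{i_\ell}$ be forcible. Put $D_\ell=x^{-1}(T_{i_\ell})$ and $D_j=x^{-1}(T_{i_j})\cap\overline{D_{j+1}}$ for $j<\ell$. Preimages under a continuous open map commute with closure, so $D_1\ne\varnothing$. Pick $\varphi_1\in D_1$ and a stage at which the method conjectures $p_{i_1}$ with chance greater than $1-\varepsilon/\ell$. The operators of any solution lie in $\mathcal B$, so this is an open condition on pure states. It therefore holds at some $\varphi_2\in D_2$. Pick a later stage for $\varphi_2$, and continue. All $\ell$ conditions hold at $\varphi_\ell$. □

## Chapter 4. The Cost of Reversals

### 4.1 Counting Questions

Counting effects is a standard illustration of Ockham's razor (Genin, 2015, §6.5). It has an evident quantum version.

**Definition 5.** Let $u_1\ge\dots\ge u_d$ be verifiable, and put $u_0=1$ and $u_{d+1}=0$. The **counting question of depth $d$** has the answers $u_j-u_{j+1}$, for $0\le j\le d$.

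Read $u_j$ as "there are at least $j$ effects." These propositions are nested, so they commute. Each answer is the difference of two verifiable propositions. In a classical system one runs all the verifiers on the same data, and converges with at most $d$ reversals.

**Proposition 4.** *Every counting question of depth $d$ is solved by a $d$-copy method that reverses at most $d$ times.*

*Proof.* Run a verifier for $u_j$ on the $j$-th copy. Conjecture the greatest $j$ announced so far, or $0$ if there is none. □

That method spends a whole copy on each possible reversal. We now describe a system for which nothing more economical is possible.

**Example 1.** At each stage, one bit and one qubit arrive, so that $\mathcal A_n=C(\{0,1\}^n)\otimes M_2^{\otimes n}$. A **bulletin** is a pair $(j,P)$. Here $j\ge1$ is its **round**, and $P$ is a projection on finitely many qubits whose matrix entries are algebraic numbers. Order the bulletins by
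$$(j,P)\le(j',P')\quad\text{iff}\quad j<j',\ \text{ or }\ j=j'\text{ and }P\le P'.$$
Give the bulletins distinct positive code numbers, so that a bulletin with code $i$ involves only the first $i$ qubits. A run of exactly $i$ ones, followed by a zero, transmits that bulletin. Initially $(1,0)$ is **current**. A transmitted bulletin becomes current if it is at least as great as the current one. Everything else in the stream is ignored.

Define $u_i^{(n)}\in\mathcal A_n$ as follows. On strings of length $n$ whose current bulletin is $(j,P)$, it equals $1$, $P$ or $0$ according as $i<j$, $i=j$ or $i>j$. These projections increase with $n$ and decrease with $i$. So the propositions $u_i=\sup_nu_i^{(n)}$ are nested and verifiable.

If the last bulletin is $(j,P)$, the count is $j$ when $P$ is true of the qubits, and $j-1$ when it is false. The bits alone therefore give a fifty percent chance of finding the count.

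**Proposition 5 (Reversals and Copies).** *Let $1\le k\le d$. For the counting question of depth $d$ in Example 1, the greatest reliability of a $k$-copy method is exactly*
$$\frac12+\frac{k}{2d}.$$
*The same holds if only the parity of the count is asked for. In particular, solving the question requires $d$ copies.*

A single copy would be enough for someone who had to give an opinion only once. She could wait until stage $n$ and measure the nested projections $u_i^{(n)}$, and her chance of being right would tend to $1$ with $n$. The loss in Proposition 5 comes from having to hold opinions along the way.

*Proof of attainability.* Choose a uniformly random $k$-element set $J\subseteq\{1,\dots,d\}$. For each $i\in J$, verify $u_i$ on a separate copy, by measuring the $u_i^{(n)}$. Toss a fair coin once. Let $j$ be the current round in the bits of the first copy.

- If $j>d$, conjecture $d$.
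- If $j\in J$, conjecture $j$ or $j-1$, according as $u_j$ has been announced or not.
- Otherwise, let the coin choose between $j$ and $j-1$.

In a world with a definite count, the round almost surely does one of two things. Either it exceeds $d$, and the count is $d$, or it settles on some $j\le d$, and the count is $j-1$ or $j$. The distribution of the bits does not depend on $J$ or on the coin. So the chance of success is at least $\frac kd+\frac12\big(1-\frac kd\big)$. □

The next three sections prove that no method does better. The idea is that, to answer well throughout the first round, a method must find out the exact basis vectors occupied by some of its copies. Nature then conducts the later rounds in a subsystem about which those copies retain no information.

### 4.2 Schemes

Fix $k$. The induction requires procedures that use a random number of copies.

**Definition 6.** A **$d$-round script** on $\mathbb C^N$ is a finite nondecreasing sequence of pairs $(j,P)$, where $1\le j\le d$ and $P$ is a projection on $\mathbb C^N$ with algebraic entries.

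A **$d$-round scheme** consists of probabilities $\pi_0,\dots,\pi_k$ with sum $1$, and positive operators $G^{a,\alpha}_y$ on $(\mathbb C^N)^{\otimes a}$. Here $0\le a\le k$, $\alpha$ is a script, and $y$ is a bit string as long as $\alpha$. The operator for the empty script is $\pi_a1$, and summing over the last bit gives the operators for the shortened script. On input $\rho$, a density matrix on $\mathbb C^N$, the chance of $y$ is $\sum_a\operatorname{Tr}(G_y^{a,\alpha}\rho^{\otimes a})$.

The **cost** of the scheme is $\sum_aa\pi_a$. It has **advantage $s$** iff the following holds for every nonempty script, with last projection $P$: whenever $\operatorname{Tr}(\rho P)\in\{0,1\}$, the last bit equals $\operatorname{Tr}(\rho P)$ with chance at least $(1+s)/2$.

Write $\Sigma(d,s,c)$ for the statement that, for every $N$, there is a $d$-round scheme on $\mathbb C^N$ with advantage $s$ and cost at most $c$.

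**Lemma 1.** *If a $k$-copy method finds the parity of the depth $d$ count in Example 1 with reliability greater than $(1+s)/2$, then $\Sigma(d,s,k)$.*

*Proof.* Identify $\mathbb C^N$ with the span of $N$ computational basis vectors of an initial block of qubits, and put all later qubits in the state $|0\rangle$. Define bit strings $x_\alpha$ by recursion, starting from the empty string. To extend $\alpha$ by $(j,P)$, append the transmission of $(j,P)$, and consider the worlds in which only zeros follow.

For each $\rho$ with $\operatorname{Tr}(\rho P)\in\{0,1\}$, the lower limit of the chance of a correct conjecture is at least the reliability. These $\rho$ form a compact set, and the chances at all stages are $k$-Lipschitz in $\rho$ for the trace norm. So after finitely many zeros, the chance is at least $(1+s)/2$ for all of them at once. End the new string there.

Let $y_i=1$ iff the conjecture at the end of the $i$-th segment is the parity of the round of the $i$-th bulletin. Sum the operators $M_\sigma$ according to the value of $y$, evaluate them at $x_\alpha$ in every copy, and compress to $(\mathbb C^N)^{\otimes k}$. This defines $G_y^{k,\alpha}$. The operators are consistent, since those of stage $n$ depend only on the first $n$ bits. Take $\pi_k=1$. □

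### 4.3 Exposing Copies

Write $[m]=\{1,\dots,m\}$. In what follows, a **tuple** $r=(r_1,\dots,r_a)$ has distinct entries and length $a\le k$. Its set of entries is $\{r\}$, and $|r\rangle=e_{r_1}\otimes\dots\otimes e_{r_a}$.

**Definition 7.** A **marked scheme** on $\mathbb C^m$ is a scheme that reports a set $S\subseteq[m]$ before reading its script. Thus it has positive operators $G^{a,\alpha}_{S,y}$, consistent under shortening of the script for each $S$, whose sums over $S$ form a scheme. Write $H_S^a$ for the operators of the empty script.

We shall arrange three properties, where $r$ and $r'$ range over tuples of length $a$.

**M1.** $H^a_S|r\rangle=0$ unless $S\subseteq\{r\}$.

**M2.** For any sets $R_0,\dots,R_k\subseteq[m]$ with $|R_a|=a$,
$$\sum_{a=0}^k\frac1{a!}\sum_{\{r\}=R_a}\ \sum_S|S|\,\langle r|H_S^a|r\rangle\ \ge\ s.$$

**M3.** $\langle r'|H^a_S|r\rangle=0$ unless $\{r'\}=\{r\}$.

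The first says that only occupied basis vectors are reported. The second says that at least $s$ of them are reported on average.

There are countably many scripts, and each operator ranges over a compact set. So every sequence of marked schemes on $\mathbb C^m$ with a given number of rounds has a convergent subsequence. Bounds on cost and advantage pass to the limit.

**Lemma 2.** *Suppose $\Sigma(d,s,c)$, with $d\ge1$. For every $m\ge k$ there is a $(d-1)$-round marked scheme on $\mathbb C^m$, with advantage $s$ and cost at most $c$, that satisfies M1 and M2.*

*Proof.* Fix $n>k$, and take a scheme on $\mathbb C^N$ with $N$ very large. Let $P_t$ project onto the span of $e_1,\dots,e_t$, and let $\beta$ be the script $(1,P_1),\dots,(1,P_N)$. For a tuple $r$ of length $a$, put
$$\mu_r(y)=\langle r|G_y^{a,\beta}|r\rangle .$$
This is a measure on $\{0,1\}^N$ of mass $\pi_a$. We write $\mu_r[f]$ for the integral of $f$.

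Consider the numbers $\mu_r[y_ty_u]$, for $t,u\notin\{r\}$, allowing $t=u$. Color each subset of $[N]$ of size at most $k+2$ by the list of values $\lfloor n\,\mu_r[y_ty_u]\rfloor$, taken over all ways of writing it as $\{r\}\cup\{t,u\}$ and indexed by the relative order of the entries. The number of colors depends only on $k$ and $n$. By Ramsey's theorem, for large enough $N$ there is a set $Z$ of size $m+(m+1)n$ with this property:

> $(*)$ For $r,t,u$ drawn from $Z$, the relative order of the entries of $(r,t,u)$ determines $\mu_r[y_ty_u]$ to within $1/n$.

Divide $Z$, in increasing order, into blocks $B_i$ of size $n$ and single points $z_i$:
$$B_0<z_1<B_1<\dots<z_m<B_m.$$
Identify $e_{z_i}$ with the $i$-th basis vector of $\mathbb C^m$. Put
$$Y_i=\frac1n\sum_{t\in B_i}y_t,\qquad S=\{i\in[m]:|Y_i-Y_{i-1}|>n^{-1/4}\}.$$
Given a $(d-1)$-round script $\alpha$ on $\mathbb C^m$, extend its projections by zero and add one to its rounds. Run the original scheme on $\beta$ followed by that script, and report $S$ together with the bits for $\alpha$. Compression to $(\mathbb C^m)^{\otimes a}$ gives a marked scheme with advantage $s$ and cost at most $c$. We show that it satisfies M1 and M2 approximately.

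Let $r$ be a tuple of the points $z_1,\dots,z_m$ that omits $z_i$. All points of $B_{i-1}\cup B_i$ then have the same position relative to $r$. By $(*)$, there is $v\in[0,1]$ such that $\mu_r[y_ty_u]$ is within $1/n$ of $v$ for all distinct $t,u$ in that union. Put $\epsilon_t=1$ on $B_i$ and $\epsilon_t=-1$ on $B_{i-1}$. These signs sum to zero, so
$$\mu_r\big[(Y_i-Y_{i-1})^2\big]=\frac1{n^2}\sum_{t,u}\epsilon_t\epsilon_u\big(\mu_r[y_ty_u]-v\big)\le\frac4n+\frac2n .$$
The last term bounds the diagonal. By Markov's inequality, $\mu_r(i\in S)\le6n^{-1/2}$. Hence, for every tuple $r$ in $[m]$,
$$\sum_{S\not\subseteq\{r\}}\langle r|H^a_S|r\rangle\le6m\,n^{-1/2}.\tag{1}$$

Next, fix sets $R_a\subseteq\{z_1,\dots,z_m\}$ of size $a$, and form the probability measure
$$\mu=\sum_a\frac1{a!}\sum_{\{r\}=R_a}\mu_r .$$
Let $t\in B_m$, and let $\rho$ be the uniform mixture of the basis vectors indexed by $B_0$. Then $\operatorname{Tr}(\rho P_t)=1$, so on input $\rho$ we have $y_t=1$ with chance at least $(1+s)/2$.

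The state $\rho^{\otimes a}$ describes $a$ independent draws from $B_0$. They are distinct except with chance at most $k^2/n$. When they are distinct, their relative order is uniformly distributed and they all lie below $t$, just as for a random ordering of $R_a$. So $(*)$ gives
$$\mu[y_t]\ge\frac{1+s}2-\frac{k^2+k+1}{n}\qquad(t\in B_m).$$
Exchanging the roles of $B_0$ and $B_m$ gives
$$\mu[y_t]\le\frac{1-s}2+\frac{k^2+k+1}{n}\qquad(t\in B_0).$$
Each difference $Y_i-Y_{i-1}$ is at most $1$, so $Y_m-Y_0\le|S|+mn^{-1/4}$. Therefore
$$\mu\big[|S|\big]\ge s-\frac{2(k^2+k+1)}n-mn^{-1/4}.\tag{2}$$

Let $n\to\infty$ and pass to a convergent subsequence. Since the $H_S^a$ are positive, (1) yields M1. Inequality (2) yields M2. □

**Lemma 3.** *The marked scheme in Lemma 2 can be chosen to satisfy M3 as well.*

*Proof.* Fix $\delta>0$, and apply Lemma 2 in a large dimension $N$. For a tuple $r$, let $F(r)$ be the set of indices that occur in some tuple $r'$ with $|\langle r'|H_S^a|r\rangle|>\delta$ for some $S$. By M1, at most $2^k$ sets $S$ contribute. Each vector $H_S^a|r\rangle$ has norm at most $1$. So $|F(r)|\le k2^k/\delta^2$.

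Choose distinct $z_1,\dots,z_m\in[N]$ uniformly at random. Given a tuple $r$ formed from specified ones among them, any other $z_i$ lies in $F(r)$ with chance at most $k2^k/(\delta^2(N-k))$. The number of such events does not depend on $N$. So, for large $N$, there is an $m$-element set $R$ such that $F(r)\cap R\subseteq\{r\}$ for every tuple $r$ from $R$.

Compress to the span of the basis vectors indexed by $R$, and report $S\cap R$ in place of $S$. By M1, sets $S\not\subseteq R$ contribute nothing on tuples from $R$. So M1 and M2 are preserved. If $r,r'$ are tuples from $R$ of equal length and $\{r'\}\ne\{r\}$, then $r'$ has an entry outside $F(r)$. Hence $|\langle r'|H_S^a|r\rangle|\le\delta$. Let $\delta\to0$ and pass to a convergent subsequence. □

### 4.4 Discarding the Exposed Copies

**Lemma 4.** *If $d\ge1$ and $\Sigma(d,s,c)$, then $\Sigma(d-1,\ s-\eta,\ c-s)$ for every $\eta>0$.*

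*Proof.* Fix a dimension $D$ and an integer $L\ge\max(k,k^2/\eta)$. Take the marked scheme of Lemma 3 with $m=LD^2$.

Let $\phi_1,\dots,\phi_{D^2}$ be the generalized Bell basis of $\mathbb C^D\otimes\mathbb C^D$. It consists of maximally entangled vectors with algebraic entries. Identify $\mathbb C^m$ with $\mathbb C^L\otimes\mathbb C^D\otimes\mathbb C^D$ so that its standard basis becomes $(e_\tau\otimes\phi_b)$. The indices sharing a value of $\tau$ form **block $\tau$**. For a state $\rho$ and a projection $P$ on $\mathbb C^D$, put
$$\Lambda_\tau(\rho)=|e_\tau\rangle\langle e_\tau|\otimes\rho\otimes\frac1D,\qquad \Lambda=\frac1L\sum_\tau\Lambda_\tau,\qquad \widehat P=1\otimes P\otimes1 .$$
The map $P\mapsto\widehat P$ sends scripts $\alpha$ to scripts $\widehat\alpha$, and $\operatorname{Tr}(\Lambda(\rho)\widehat P)=\operatorname{Tr}(\rho P)$. Maximal entanglement gives
$$\langle e_\tau\otimes\phi_b|\Lambda_\tau(\rho)|e_\tau\otimes\phi_b\rangle=D^{-2}\quad\text{for every state }\rho.\tag{3}$$
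So learning which basis vector a copy occupies reveals nothing about $\rho$.

Fix $a$ and a sequence $\boldsymbol\tau=(\tau_1,\dots,\tau_a)$ of distinct blocks. Let $\Lambda_{\boldsymbol\tau}^*$ be the adjoint of $\Lambda_{\tau_1}\otimes\dots\otimes\Lambda_{\tau_a}$. It depends only on the compression of its argument to the space $V_{\boldsymbol\tau}$ spanned by the $|r\rangle$ with $r_i$ in block $\tau_i$ for each $i$.

Distinct tuples of that kind have distinct sets of entries. By M3, the compression of $H_S^a$ to $V_{\boldsymbol\tau}$ is therefore diagonal. Let $w(a,\boldsymbol\tau,S)$ be the average of its diagonal entries. By (3),
$$\Lambda^*_{\boldsymbol\tau}(H_S^a)=w(a,\boldsymbol\tau,S)\cdot1.\tag{4}$$

Suppose that this number is positive. By M1, $S$ then consists of one index from each block $\tau_i$ with $i\in I$, for a set $I$ of $|S|$ positions. Moreover, the compression of $H_S^a$ is supported on the subspace in which the factors in $I$ are the basis vectors named by $S$. The same is true of the compression of $G^{a,\widehat\alpha}_{S,y}$, since $0\le G^{a,\widehat\alpha}_{S,y}\le H_S^a$. That compression is thus a product of rank-one basis projections on the factors in $I$, tensored with a positive operator on the others. Using (3) again,
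$$\Lambda^*_{\boldsymbol\tau}\big(G^{a,\widehat\alpha}_{S,y}\big)=1_I\otimes\widetilde G^{\,\alpha}_y(a,\boldsymbol\tau,S),$$
where $\widetilde G^{\,\alpha}_y(a,\boldsymbol\tau,S)$ is a positive operator on only $a-|S|$ copies of $\mathbb C^D$. These operators are consistent under shortening of the script. By (4), the one for the empty script is a scalar. Terms with $w(a,\boldsymbol\tau,S)=0$ vanish and may be ignored.

Now define a scheme on $\mathbb C^D$. Its operators on $a'$ copies are obtained by averaging $\widetilde G^{\,\alpha}_y(a,\boldsymbol\tau,S)$ over $\boldsymbol\tau$, and summing over all $(a,S)$ with $a-|S|=a'$. Since $\sum_Sw(a,\boldsymbol\tau,S)=\pi_a$, the new probabilities sum to $1$, and the new cost is
$$\sum_aa\pi_a-\sum_a\operatorname*{avg}_{\boldsymbol\tau}\sum_S|S|\,w(a,\boldsymbol\tau,S).$$
For each $a$, the second term averages $\sum_S|S|\langle r|H_S^a|r\rangle$ over a permutation-invariant distribution of tuples. By M2 that term is at least $s$. So the cost is at most $c-s$.

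Finally, $\Lambda(\rho)^{\otimes a}$ is the average of $\Lambda_{\tau_1}(\rho)\otimes\dots\otimes\Lambda_{\tau_a}(\rho)$ over all sequences of blocks, whereas the new scheme uses only sequences of distinct blocks. The proportion omitted is at most $k^2/(2L)$. So the chances for the new scheme on $\rho$ are within $k^2/(2L)$ of those for the marked scheme on $\Lambda(\rho)$. The new scheme therefore has advantage $s-\eta$. □

*Completion of the proof of Proposition 5.* Suppose that a $k$-copy method finds the count, or merely its parity, with reliability greater than $(1+s)/2$. By Lemma 1, $\Sigma(d,s,k)$. Applying Lemma 4 $d$ times gives a scheme of cost at most
$$k-\sum_{i=0}^{d-1}(s-i\eta).$$
Costs are nonnegative, and $\eta>0$ is arbitrary. So $s\le k/d$. □

### 4.5 Two Consequences

**Corollary 1.** *If the count in Example 1 is not bounded in advance, then no method using a fixed finite number of copies has reliability greater than $\frac12$. This holds even over the worlds with a finite count.*

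*Proof.* Lemma 1 uses only worlds with a finite count, and it applies for every $d$. □

Classically, the alternating sums of $d$ nested open sets form a level of the difference hierarchy, and each of them is decidable in the limit with $d$ reversals. For a single quantum system, the same number fixes the chance of success that can be guaranteed.

**Corollary 2.** *Let $d$ be odd, and let $p=u_1-u_2+\dots+u_d$, where $u_1\ge\dots\ge u_d$ are verifiable propositions of any system. Some one-copy method decides whether $p$ with reliability at least $\frac12+\frac1{2d}$. No greater constant works for all systems.*

*Proof.* Choose $i\in[d]$ uniformly and verify $u_i$. For odd $i$, conjecture $p$ if $u_i$ has been announced, and $1-p$ otherwise. For even $i$, do the opposite. The conjectures always converge, and by Proposition 1 they converge to $p$ with chance $\frac1d\big(\frac{d-1}2+\omega(p)\big)$. Optimality is the case $k=1$ of Proposition 5. □

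## Chapter 5. A Necessary Ockham Principle

### 5.1 Theories and their Parameters

We now ask how a single specimen ought to be spent. Let $(W,\mathcal O,\mathcal Q)$ be a classical problem, whose answers we call **theories**. Following Genin, write $T\preceq T'$, and call $T$ at least as simple as $T'$, iff $T\subseteq\overline{T'}$.

**Definition 8.** The problem is **ordered** iff $\preceq$ is a partial order on $\mathcal Q$ and $\bigcup\{T':T\preceq T'\}$ is open for every $T$.

These are the stratified, simplicity driven problems of Genin's Proposition 42. We assume throughout this chapter that the problem is ordered.

A **history** $h$ is a finite decreasing sequence of nonempty information states. A **stream** for $w$ is an infinite such sequence forming a neighborhood base at $w$. A theory is **live** at $h$ iff it meets every term of $h$, and is otherwise **refuted**. The set $\mathcal Q(h)$ of live theories is upward closed. Its least element, if there is one, is **simplest at $h$**. Along any stream, the true theory is eventually always simplest. The theories that are simplest at some point of a history form a chain.

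**Definition 9.** The problem is **branching** iff, at every history, each live theory that is not simplest is incomparable with some other live theory.

For example, Genin's range question asks which finite set of natural numbers will ever be observed. It is ordered by inclusion. It is branching, because a set properly containing the observed set $S$ is incomparable with $S\cup\{n\}$ for large $n$.

**Definition 10.** A **specimen** is a unital C\*-algebra with a self-adjoint unitary $X_T$ for each theory $T$, called the **parameter** of $T$.

The task is to find the true theory $T$ and the value of its parameter, given that the state $\omega$ of the specimen has $\omega(X_T)=\pm1$. A method now assigns to each history a finite family of positive operators $M_\sigma$ with sum $1$, together with a conjecture for each $\sigma$. As in Definition 2, the family at a history refines the families at its initial segments.

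For $T$ live at $h$, let $r$ be the infimum of the chance of converging to the truth, taken over all streams extending $h$ for worlds in $T$ and all states with $\omega(X_T)=\pm1$. The **advantage** in $T$ is $s_T(h)=\max(0,2r-1)$. The family of these numbers is the method's **profile** at $h$.

**Lemma 5.** *Let self-adjoint unitaries $X_1,X_2,\dots$ and numbers $s_1,s_2,\ldots\ge0$, with $\sum s_i^2\le1$, be presented one pair at a time. There are successive experiments such that the $i$-th yields a sign $\hat y_i$ with expectation $s_i\,\omega(X_i)$ in every state $\omega$. If the $X_i$ anticommute, the operator of each record of $n$ experiments is a nonnegative multiple of $1+\sum_{i\le n}\hat y_is_iX_i$.*

*Proof.* Given $X$ and $\eta\in[0,1]$, put $c=\sqrt{1-\eta^2}$ and $\kappa_\pm=(1\pm c)/2$. For a sign $y$, define
$$K_y=\frac{\sqrt{\kappa_+}+y\sqrt{\kappa_-}\,X}{\sqrt2},\qquad L_{y,+}=\sqrt{\kappa_+}\,K_y,\qquad L_{y,-}=\sqrt{\kappa_-}\,XK_y .$$
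Then $K_y^2=(1+y\eta X)/2$, and $\sum_yK_yBK_y=\kappa_+B+\kappa_-XBX$ for every $B$. Since $\kappa_+^2-\kappa_-^2=c$, it follows that
$$\sum_{y,z} L_{y,z}^*L_{y,z}=1,\qquad\sum_{y,z} y\,L_{y,z}^*L_{y,z}=\eta X,\qquad\sum_{y,z} z\,L_{y,z}^*BL_{y,z}=cB .$$

At step $i$, use $X_i$ and $\eta_i=s_i/\sqrt{b_i}$, where $b_i=1-\sum_{j<i}s_j^2$. If $b_i=0$, take $\eta_i=0$. Then $c_1\cdots c_{i-1}=\sqrt{b_i}$. So $\hat y_i=z_1\cdots z_{i-1}y_i$ has expectation $c_1\cdots c_{i-1}\eta_i\,\omega(X_i)=s_i\,\omega(X_i)$.

If $Z$ anticommutes with $X$, then $L_{y,z}^*(1+Z)L_{y,z}=\frac{\kappa_z}2(1+y\eta X+zcZ)$. The last claim follows by applying this identity from the last experiment back to the first. □

### 5.2 Reliability along Chains

The **anticommuting specimen** is an infinite sequence of qubits, where the parameter of the $i$-th theory is the Pauli string $\sigma_z^{\otimes(i-1)}\otimes\sigma_x$. At each history, a method may have operated on any finite number of qubits. Let $\operatorname{tr}$ be the normalized trace.

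**Definition 11.** For the anticommuting specimen, the method's **information** about $T$ at $h$ is
$$I_T(h)=\sum_\sigma|\operatorname{tr}(M_\sigma X_T)|,$$
where the sum is over the records at $h$.

Suppose the specimen is equally likely to be in either of the states $\omega_\pm=\operatorname{tr}\big((1\pm X_T)\,\cdot\,\big)$. Then the best chance of guessing the sign from the record is $(1+I_T(h))/2$. Information never decreases along a history. At each history it is nonzero for only finitely many theories.

**Proposition 6.** *Let the problem be ordered.*

1. *Let the numbers $s_T\ge0$ satisfy $\sum_{T\in C}s_T^2\le1$ for every chain $C$. Then for every specimen, some method has advantage at least $s_T$ in every $T$ at the empty history.*
2. *For the anticommuting specimen, every method satisfies*
$$\sum_{T\in C}s_T(h)^2+\sum_{T\notin C}I_T(h)^2\le1\tag{5}$$
*at every history $h$ and for every chain $C\subseteq\mathcal Q(h)$.*

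*Proof.* For (1), when a theory $T$ first becomes simplest, perform the next experiment of Lemma 5 with $X_T$ and $s_T$. While $T$ remains simplest, conjecture it together with the resulting sign. The theories so treated form a chain, so the lemma applies.

For (2), we first bound the total information at any history by the usual anticommutation argument. Put $v=\sum_TI_T^2$ and
$$Z_\sigma=\sum_T\pm I_TX_T,$$
where each sign is that of $\operatorname{tr}(M_\sigma X_T)$, taken positive in case of zero. Then $Z_\sigma^2=v\cdot1$. So $v=\sum_\sigma\operatorname{tr}(M_\sigma Z_\sigma)\le\sqrt v$, and $v\le1$.

It suffices to treat a finite chain $T_1\prec\dots\prec T_n$. Extend $h$ along a stream for a world in $T_1$. The method has advantage $s_{T_1}(h)$ in both states $\omega_\pm$, unless that number is zero. In either case, eventually $I_{T_1}\ge s_{T_1}(h)-\varepsilon$. At that point $T_2$ is still live, so we can continue along a stream for a world in $T_2$, and so on. Apply $v\le1$ at the final history and let $\varepsilon\to0$. □

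In particular, suppose that the longest chain has $d+1$ members, so that $d$ reversals are forcible. For the anticommuting specimen, the greatest advantage attainable in all theories at once is then exactly $1/\sqrt{d+1}$.

### 5.3 The Razor

For the rest of the chapter the specimen is the anticommuting one. We compare methods by their profiles alone, treating what was spent on refuted theories as a sunk cost.

**Definition 12.** A **rival** of a method at $h$ is any method that has, at $h$, at least as much information about each refuted theory. A method is **efficient at $h$** iff no rival's profile at $h$ is at least as great in every live theory and greater in some.

**Definition 13.** A method is **Ockham at $h$** iff $I_T(h)=0$ for every live theory $T$ that is not simplest at $h$.

This combines the concerns of Genin's two razors. A complex theory must wait until the simpler ones are refuted, and none of several minimal theories may be singled out.

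**Proposition 7 (Necessity of the Razor).** *Let the problem be ordered and branching, and let the specimen be the anticommuting one.*

1. *Every method that is efficient at $h$ is Ockham at $h$.*
2. *Some method is efficient and Ockham at every history, and always has positive advantage in every live theory.*

*Proof.* Given a method, put $b(h)=1-\sum_{T\notin\mathcal Q(h)}I_T(h)^2$. Let $F(h)$ be the set of nonnegative families $(s_T)_{T\in\mathcal Q(h)}$ such that $\sum_{T\in C}s_T^2\le b(h)$ for every chain $C\subseteq\mathcal Q(h)$.

By (5), the profile of every rival lies in $F(h)$. Conversely, every member of $F(h)$ is attained or exceeded by some rival. That rival does nothing before $h$. At $h$, it uses Lemma 5 to match the finitely many nonzero amounts of information about refuted theories. It then continues as in Proposition 6(1). So a method is efficient at $h$ iff its profile is a maximal element of $F(h)$.

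For (1), suppose that $T'$ is live but not simplest, and that $I_{T'}(h)=\iota>0$. Choose a live $T$ incomparable with $T'$. Every chain through $T$ omits $T'$. By (5), the squared advantages on such a chain sum to at most $b(h)-\iota^2$. So we can raise $s_T(h)^2$ by $\iota^2$, leave the other coordinates alone, and remain in $F(h)$. The method is not efficient.

For (2), note that every member of $F(h)$ lies below a maximal member: raise the coordinates one at a time, each as far as possible. We define the method together with a maximal *plan* $s^h\in F(h)$ for each history. Start with a maximal plan above some strictly positive family whose squares sum to at most $1$. When $T$ first becomes simplest, at $h$, measure $X_T$ by Lemma 5 with the number $s_T^h$, and conjecture as in Proposition 6(1). By the last claim of the lemma, the information about $T$ is $s_T^h$ from then on, and the information about unmeasured theories is zero. A measured theory remains simplest as long as it is live. So the method is Ockham.

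Let $h'$ extend $h$ by one step. We claim that the restriction of $s^h$ to $\mathcal Q(h')$ lies in $F(h')$. There are three cases.

- No theory is simplest at $h$. Then $b(h')=b(h)$, and the claim is immediate.
- The simplest theory at $h$ is still live. Then $F(h')=F(h)$, and we keep the plan.
- The simplest theory $T$ at $h$ has been refuted. Then $b(h')=b(h)-(s_T^h)^2$. Adding $T$ to any chain in $\mathcal Q(h')$ gives a chain in $\mathcal Q(h)$, so the claim holds.

Let $s^{h'}$ be a maximal member of $F(h')$ above that restriction. Since each planned number has square at most $b(h')$, the hypothesis of Lemma 5 is maintained.

The planned advantage of a live theory never decreases. So the profile at $h$ is at least $s^h$. It also lies in $F(h)$, and therefore equals $s^h$, which is maximal. □

## Chapter 6. Is Directness Merely Pragmatic?

Fitzpatrick's objection separates two things: how often a method changes its mind, and whether it gets to the truth. The separation is secured by the accumulation postulate, and it can fail when the postulate does. In Example 1, the number of reversals in the classical solution is exactly the number of copies needed to find the truth. Each missing copy lowers the attainable chance of success by $1/(2d)$. In Chapter 5, efficiency mentions neither reversals nor delay nor simplicity, and no prior probability is assigned to the theories. The razor follows from comparing objective chances of convergence.

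The scope of these conclusions should be kept in view. The costs are worst-case costs, for a fixed supply of copies, and Proposition 2 identifies the questions that escape them with a single copy. The dimensions in Chapter 4 come from Ramsey's theorem, and we have not determined how small they can be made. Finally, the razor of Chapter 5 governs what a method investigates rather than what it says. That restriction is unavoidable, since altering the conjectures at finitely many stages never changes a chance of convergence.
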